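# ON RIGIDITY OF THE LIMIT OCCUPATIONAL MEASURES SET OF A STABLE NONDEGENERATE MULTIDIMENSIONAL CONTROLLED DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a controlled stochastic differential equation (CSDE) can be recovered from its limit occupational measures set (LOMS), represented as the set of its stationary state-control distributions. We consider equations in dimension at least two with Lipschitz coefficients, a compact control set, a Liapunov function, and a nondegenerate uncontrolled diffusion coefficient. We prove that, if the drift depends on the control at even one point, then the state marginals of this set alone determine the diffusion matrix and the convex hull of the admissible drifts in the whole space, up to one constant change of the time scale. No knowledge of the control set, or of which control produces which distribution, is needed. The statement fails in dimension one, without control, and without noise. As an application, the limit optimal values of singularly perturbed control problems determine a fast subsystem of this class in the same sense.

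**Key words.** controlled stochastic differential equations, limit occupational measures sets, inverse problems, ergodic control, averaging method, unique continuation

**AMS subject classifications.** 93E20, 35R30, 60J60, 93C70

## 1. Introduction

This paper shows that a stable nondegenerate CSDE

$$dy(\tau)=a(u(\tau),y(\tau))\,d\tau+b(y(\tau))\,dW(\tau),\qquad u(\tau)\in U,\tag{1.1}$$

in $R^m$, $m\ge2$, can be recovered from the collection of its possible long run state distributions, provided that $a$ depends on $u$ somewhere. If another stable CSDE, with data $(U',a',b')$, has the same collection, then there is a constant $c>0$ such that

$$b'b'^T(y)=c\,bb^T(y),\qquad \operatorname{co}a'(U',y)=c\operatorname{co}a(U,y)\qquad\forall y\in R^m.$$

The converse is immediate, so nothing more can be recovered.

The question comes from averaging. Borkar and Gaitsgory [5] gave conditions under which the sets of expected occupational measures of (1.1) converge to a limit, the LOMS. Using [3] and [19], they identified this limit with the set of stationary state-control distributions (see [10] for the deterministic case). They also showed that, when (1.1) is the fast part of a singularly perturbed system, it enters the averaged system only through its LOMS. What is lost in this replacement? Without control almost everything is lost, since many diffusions share one invariant measure. Our result says that, in the class above, any amount of control removes this ambiguity, even a control acting in a single direction inside a small ball.

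Recovery of a diffusion from stationary data has been studied in other settings. In [14], uniqueness results and counterexamples were given for recovery from one invariant measure. In [17] and [18], the drift was recovered from one stationary density, relative to the diffusion coefficient, under structural restrictions. In [16] and [20], linear and other parametric drifts were identified from stationary distributions under interventions. In [2], the coefficients of an elliptic equation were reconstructed, up to a gauge, from a sufficiently rich family of its solutions. The closest result in spirit is that of Donsker and Varadhan [9] (see [8] for a nonlocal version). They showed that the principal eigenvalues of an elliptic operator with an added potential, for all potentials and domains, determine the operator up to conjugation and time reversal. In control terms, this concerns unbounded controls acting everywhere and in all directions, with a quadratic cost tied to the diffusion matrix.

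To our knowledge, the inverse problem for the LOMS has not been considered. Unlike [14], [16], [17], [18], and [20], we use an infinite family of distributions. On the other hand, this family is unlabeled, the drift, the diffusion matrix, and the action of the control are all unknown, and no parametric or genericity assumption is made.

The proof has two parts. First, a rapidly switching feedback leaves a pattern in the gradient of the stationary density. For suitable feedbacks, the second equation can reproduce this pattern in essentially one way, and this restores the missing labels. Second, the information must be carried from the region where the control acts to the whole space. Unique continuation does not apply directly, because the relevant solutions are known to have only one vanishing directional derivative in that region. We combine a Carleman estimate with a dimension count for such solutions.

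Section 2 contains the notation and assumptions. In section 3 we match the feedbacks of two equations that have the same state distributions (Theorem 3.2). Section 4 contains the main results (Theorems 4.4 and 4.5). In section 5 we apply them to averaging (Theorem 5.1) and give counterexamples. The longer proofs for sections 3 and 4 are in sections 6 and 7.

## 2. Preliminaries

As in [5], every CSDE of the form (1.1) is supposed to satisfy the following conditions:

- $U$ is a compact metric space;
- $a:U\times R^m\to R^m$ is continuous and is Lipschitz in $y$ uniformly in $u$;
- $b:R^m\to R^{m\times m}$ is Lipschitz;
- $W$ is a standard Brownian motion in $R^m$, and controls are nonanticipative.

Define the diffusion matrix, the *velocity set*, and the generator by

$$A=\tfrac12bb^T,\qquad F(y)=\operatorname{co}a(U,y),\qquad(\mathcal Lf)(u,y)=\operatorname{tr}(A\nabla^2f)+a(u,y)\cdot\nabla f.$$

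Let

$$D=\Big\{\mu\in\mathcal P(U\times R^m):\int\mathcal Lf\,d\mu=0\quad\forall f\in C_c^\infty(R^m)\Big\},\tag{2.1}$$

and let $N\subset\mathcal P(R^m)$ be the set of $y$-marginals of the elements of $D$. Under the moment and approximation conditions of [5, Theorem 4.1(ii)], the LOMS exists and equals $D$. Our theorems are stated for $D$ and $N$ and do not require those conditions.

*Assumption 1.* There is a nonnegative $V\in C^2(R^m)$ such that $V(y)\to\infty$ and $\max_u\mathcal LV(u,y)\to-\infty$ as $|y|\to\infty$.

*Assumption 2.* The matrix $A(y)$ is positive definite for every $y$.

*Assumption 3.* The dimension $m$ is at least $2$, and $a(u_0,y_*)\ne a(u_1,y_*)$ for some $u_0,u_1\in U$ and $y_*\in R^m$.

We call the CSDE *stable* if Assumption 1 holds. In that case, testing (2.1) with concave truncations of $V$ gives

$$\int(\mathcal LV)^-\,d\mu\le\sup(\mathcal LV)^+\qquad\forall\mu\in D.\tag{2.2}$$

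Hence the convex sets $D$ and $N$ are tight and weakly compact.

A *drift* is a Borel function $v$ with $v(y)\in F(y)$ for all $y$. Put

$$L_v=\operatorname{tr}(A\nabla^2)+v\cdot\nabla.$$

A probability measure $\nu$ is *stationary* for $L_v$ if $\int L_vf\,d\nu=0$ for all $f\in C_c^\infty$. By disintegration and measurable selection, $N$ consists of the measures that are stationary for some drift. Under Assumption 1, every locally Lipschitz drift has a stationary measure, by the Krylov–Bogolyubov theorem.

Fix $p>\max\{m,2\}$. Solutions of elliptic equations are understood to be in $W^{2,p}_{loc}$, and so are $C^1$. The symbol $\rightharpoonup$ denotes weak convergence in $L^2_{loc}$. We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, $A[n]=n\cdot An$, and $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$.

The following facts are standard under Assumptions 1 and 2 (see [4, Chapters 1, 2, and 4] and [1, Chapters 2 and 3]).

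- **(P1)** Each drift $v$ has exactly one stationary measure, which is the invariant measure of the diffusion generated by $L_v$. It has a positive continuous density $\rho_v$. On every ball, the $W^{1,p}$ norms of the $\rho_v$ are bounded uniformly in $v$.
- **(P2)** If drifts $v_k\rightharpoonup v$, then $v$ agrees almost everywhere with a drift, and $\rho_{v_k}\to\rho_v$ locally uniformly.
- **(P3)** If $g\in W^{2,p}_{loc}(R^m)$ and both $g$ and $L_vg$ are bounded, then $\int(L_vg)\rho_v\,dy=0$.

Here (P2) follows from (P1) and tightness. Property (P3) follows from the Itô–Krylov formula for the stationary diffusion, since the local martingale in that formula is bounded on bounded time intervals.

We compare (1.1) with a *second CSDE* in $R^m$, which may be degenerate and may have a different control set. Its objects carry primes: $U'$, $a'$, $A'$, $F'$, $D'$, $N'$, and $L'_{v'}$.

## 3. Recovery of feedbacks from state distributions

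In this section (1.1) satisfies Assumptions 1 and 2.

DEFINITION. *A drift $v$ of (1.1) and a drift $v'$ of the second CSDE are* matched *if $\rho_v\,dy$ is stationary for $L'_{v'}$.*

By (P2), a weak limit of matched pairs is matched. If $N=N'$, every $v$ is matched with some $v'$, but in general not with a unique one. The next lemma restricts the oscillations of $v'$.

LEMMA 3.1. *Let $(v_k,v_k')$, $k=1,2,\dots$, be matched pairs. Let $n$ be a unit vector, let $s:R\to R$ be bounded, Borel, and $1$-periodic with zero mean, and put $s_k(y)=s(k\,n\cdot y)$. Then*

$$s_k\big(A'[n]\;n\cdot v_k-A[n]\;n\cdot v_k'\big)\rightharpoonup0.\tag{3.1}$$

For a unit vector $n$, let $e_n(y)$ and $e'_n(y)$ be Borel selections of the maximizers of $\xi\mapsto n\cdot\xi$ over $F(y)$ and $F'(y)$. Call $n$ *regular* if, for almost every $y$, both maximizers are unique for $n$ and for $-n$. A support function is differentiable almost everywhere, so Fubini's theorem shows that almost every unit vector is regular.

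For a Borel set $E$, denote by $[v_0,v_1]_E$ the function equal to $v_1$ on $E$ and to $v_0$ outside $E$.

THEOREM 3.2. *Let (1.1) satisfy Assumptions 1 and 2, let the second CSDE satisfy Assumption 1, and let $N=N'$. Then, for all regular $n_0,n_1$ and every Borel set $E$, the drifts $[e_{n_0},e_{n_1}]_E$ and $[e'_{n_0},e'_{n_1}]_E$ are matched.*

Lemma 3.1 and Theorem 3.2 are proved in section 6.

## 4. Rigidity of the limit occupational measures set

We first record the solvability of the Poisson equation.

LEMMA 4.1. *Let Assumptions 1 and 2 hold, and let $v$ be a drift.*

(i) *Every solution of $L_vg=0$ in $R^m$ that is bounded below is constant.*

(ii) *If $\varphi$ is bounded, vanishes outside $B_R$, and satisfies $\int\varphi\rho_v\,dy=0$, then $L_vg=\varphi$ has a unique bounded solution with $g(0)=0$. Moreover, $\|g\|_\infty\le C_R\|\varphi\|_\infty$, with $C_R$ independent of $\varphi$.*

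Let $(v,v')$ be matched. By Lemma 4.1(ii), for each $f\in C_c^\infty$ there is a unique bounded function $Tf$ such that

$$L_v(Tf)=L'_{v'}f,\qquad (Tf)(0)=0.\tag{4.1}$$

The next theorem is the main analytic step.

THEOREM 4.2. *Let $m\ge2$, let (1.1) satisfy Assumptions 1 and 2, and let $(v,v')$ be matched. Suppose that there are a ball $\Omega$ and a Lipschitz vector field $X\not\equiv0$ on $\Omega$ such that*

$$X\cdot\nabla Tf=0\quad\text{on }\Omega\setminus\operatorname{supp}f\qquad\forall f\in C_c^\infty(R^m).\tag{4.2}$$

*Then there is a constant $c\ge0$ such that $A'=cA$ everywhere and $v'=cv$ almost everywhere in $R^m$. In particular, $\nabla Tf=c\nabla f$.*

Lemma 4.1 and Theorem 4.2 are proved in section 7. Condition (4.2) will be verified by means of the following lemma.

LEMMA 4.3. *Let (1.1) satisfy Assumptions 1 and 2. Let $v,v_1$ be drifts of (1.1), let $v',v_1'$ be drifts of the second CSDE, and let $\Omega$ be a ball. Suppose that $[v,v_1]_E$ and $[v',v_1']_E$ are matched for every Borel $E\subset\Omega$, including $E=\emptyset$. Then, for every $f\in C_c^\infty$,*

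$$(v_1-v)\cdot\nabla Tf=(v_1'-v')\cdot\nabla f\quad\text{a.e. in }\Omega.\tag{4.3}$$

*Proof.* Let $\rho_E$ be the stationary density for $[v,v_1]_E$. By (P3) and (4.1),

$$\int\big[L'_{v'}f+1_E(v_1-v)\cdot\nabla Tf\big]\rho_E\,dy=0.$$

Since the drifts are matched, also

$$\int\big[L'_{v'}f+1_E(v_1'-v')\cdot\nabla f\big]\rho_E\,dy=0.$$

Thus the difference of the two sides of (4.3) has zero integral over $E$ against $\rho_E>0$. Take for $E$ the subset of $\Omega$ where this difference is positive, and then the subset where it is negative. □

We can now prove the main result.

THEOREM 4.4. *Let (1.1) satisfy Assumptions 1, 2, and 3, and let the second CSDE satisfy Assumption 1. Then $N=N'$ if and only if there is a constant $c>0$ such that*

$$A'(y)=cA(y),\qquad F'(y)=cF(y)\qquad\forall y\in R^m.\tag{4.4}$$

*Proof.* If (4.4) holds, the operators $L'_{v'}$ are exactly the operators $cL_v$, so $N=N'$.

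Conversely, let $N=N'$. Choose a countable dense set $\mathcal N$ of regular unit vectors and fix $n_0\in\mathcal N$. Put $v=e_{n_0}$ and $v'=e'_{n_0}$. By Theorem 3.2 and Lemma 4.3,

$$(e_n-v)\cdot\nabla Tf=(e'_n-v')\cdot\nabla f\quad\text{a.e. in }R^m\qquad\forall n\in\mathcal N,\ f\in C_c^\infty.\tag{4.5}$$

The set $F(y)$ is the closed convex hull of $\{e_n(y):n\in\mathcal N\}$. Therefore $\nabla Tf(y)$ is orthogonal to $F(y)-F(y)$ for almost every $y\notin\operatorname{supp}f$. By continuity, (4.2) holds for

$$X=a(u_1,\cdot)-a(u_0,\cdot)$$

and any ball about $y_*$.

Theorem 4.2 gives $A'=cA$, $v'=cv$, and $\nabla Tf=c\nabla f$. Substitution in (4.5) yields $e'_n=ce_n$ almost everywhere, for every $n\in\mathcal N$. The support functions of $F'(y)$ and $cF(y)$ are jointly continuous in $y$ and the direction, so they coincide. Finally, $c=0$ would give $\mathcal L'=0$, contrary to Assumption 1 for the second CSDE. □

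When the control component of the measures is also available, an inclusion suffices, and the second CSDE need not be stable.

THEOREM 4.5. *Let (1.1) satisfy Assumptions 1, 2, and 3, and let $U'=U$. Then $D\subset D'$ if and only if $A'=cA$ and $a'=ca$ for a constant $c\ge0$.*

*Proof.* Sufficiency is clear. Let $D\subset D'$, and put $v=a(u_0,\cdot)$ and $v'=a'(u_0,\cdot)$. The feedback equal to $u$ on $E$ and to $u_0$ elsewhere defines, together with its stationary density, an element of $D$ and hence of $D'$. So Lemma 4.3 applies with $v_1=a(u,\cdot)$ and $v'_1=a'(u,\cdot)$, for every $u\in U$ and every ball.

The choice $u=u_1$ gives (4.2). By Theorem 4.2, $A'=cA$, $v'=cv$, and $\nabla Tf=c\nabla f$. Now (4.3) and continuity give $a'(u,\cdot)=ca(u,\cdot)$ for every $u$. □

*Remark 1.* The last proof obtains $A'=cA$ and $a'(u_0,\cdot)=ca(u_0,\cdot)$ on all of $R^m$ from feedbacks that take only the values $u_0,u_1$ and equal $u_0$ outside an arbitrarily small ball about $y_*$.

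*Remark 2.* For $m\ge2$, under Assumptions 1 and 2, there is a dichotomy. If $a$ does not depend on $u$, then $N$ is a single point. In every other case, $N$ determines $(A,F)$ up to a constant factor among all stable CSDE.

## 5. Application in averaging of singularly perturbed equations

Consider the singularly perturbed CSDE

$$dy^\epsilon(t)=\frac1\epsilon a(u(t),y^\epsilon(t))\,dt+\frac1{\sqrt\epsilon}b(y^\epsilon(t))\,dW(t),\qquad dz^\epsilon(t)=\ell(y^\epsilon(t))\,dt,\tag{5.1}$$

where $y^\epsilon(0)=y_0$, $z^\epsilon(0)=0$, and $\ell\in C_c^\infty(R^m)$. Let $G_\epsilon(\ell)$ be the infimum of $E[z^\epsilon(1)]$ over the controls, and put

$$\Lambda(\ell)=\min_{\nu\in N}\int\ell\,d\nu.$$

The quantity $E[z^\epsilon(1)]$ is the integral of $\ell$ against an expected occupational measure of (1.1) on $[0,1/\epsilon]$. Hence, whenever the LOMS exists and equals $D$,

$$\lim_{\epsilon\to0}G_\epsilon(\ell)=\Lambda(\ell).\tag{5.2}$$

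THEOREM 5.1. *Let (1.1) satisfy Assumptions 1, 2, and 3, and let the second CSDE satisfy Assumption 1. Then $\Lambda(\ell)=\Lambda'(\ell)$ for all $\ell\in C_c^\infty(R^m)$ if and only if (4.4) holds for some $c>0$.*

*Proof.* The sets $N$ and $N'$ are nonempty, convex, and weak* compact in the dual of $C_0(R^m)$, and $C_c^\infty$ is dense in $C_0(R^m)$. By the separation theorem, $\Lambda=\Lambda'$ is equivalent to $N=N'$. Apply Theorem 4.4. □

Under (4.4), the second fast subsystem with parameter $\epsilon$ has the same diffusion matrix and velocity sets as the first with parameter $\epsilon/c$. Thus, under the conditions of Theorem 5.1 and (5.2), the only changes of the fast subsystem that preserve all limit values are a rescaling of $\epsilon$ and a different parametrization of the velocity sets. In contrast to [9], there is no ambiguity due to time reversal.

The following examples show that neither Assumption 2 nor either part of Assumption 3 can be omitted from Theorems 4.4 and 5.1.

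*Example 1 (no control).* Let $m=2$, $A=I$, and $a(y)=(-y_1-\omega y_2,\,-y_2+\omega y_1)$. For every $\omega\in R$, the set $N$ consists of the standard Gaussian measure.

*Example 2 (dimension one).* Let $m=1$, and let (1.1) satisfy Assumptions 1 and 2. Take a smooth nonconstant $\lambda>0$ that equals $1$ outside a bounded interval, and put

$$b'=\sqrt\lambda\,b,\qquad a'=\lambda a+A\frac{d\lambda}{dy}.$$

For $f\in C_c^\infty$ one has $\mathcal L'f=\mathcal Lg$, where $dg/dy=\lambda\,df/dy$. Both $g$ and $\mathcal Lg$ are bounded, so (P3) gives $D\subset D'$. The same construction with $1/\lambda$ leads back to (1.1). Hence even $D=D'$, although (4.4) fails.

*Example 3 (no noise).* Let $m=2$, $U=[-1,1]^2$, $b=\sigma I$, and $a_i(u,y)=k_i(u_i-y_i)$, with $k_1,k_2>0$. The case $\sigma=0$, $k_1=k_2=1$ is the example in [5, (5.15)].

Let $\sigma=0$. The function $V=\sum_i(|y_i|-1)_+^3$ satisfies $\mathcal LV\le-3\min\{k_1,k_2\}V$. By (2.2), every element of $N$ is concentrated on the square. Every point of the square is an equilibrium for some control. Therefore $N=\mathcal P([-1,1]^2)$ for all $k_1,k_2$. For $\sigma>0$, however small, Theorem 4.4 shows that $N$ determines both $k_1/\sigma^2$ and $k_2/\sigma^2$.

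## 6. Proofs for section 3

The first proof is a simple case of the div–curl argument of Murat and Tartar (see [15]).

*Proof of Lemma 3.1.* The sequence in (3.1) is locally bounded, so it suffices to prove convergence along a subsequence of any given subsequence. By (P2), we may assume that $\rho_k=\rho_{v_k}$ converges locally uniformly to a positive function. Since $s_k\to0$ weak* in $L^\infty$,

$$s_k\rho_k\phi\rightharpoonup0\quad\text{for every locally bounded measurable }\phi.\tag{6.1}$$

Let $\psi\in C_c^\infty$ and $e\perp n$. The function $s_k$ is constant in the direction $e$, so

$$\int\psi s_k\,\partial_e\rho_k\,dy=-\int s_k\rho_k\,\partial_e\psi\,dy\to0.$$

The gradients $\nabla\rho_k$ are bounded in $L^2_{loc}$ by (P1). Hence

$$s_k\,\partial_e\rho_k\rightharpoonup0\qquad\forall e\perp n.\tag{6.2}$$

Stationarity means that the flux

$$J_k=A\nabla\rho_k+\rho_k(\operatorname{div}A-v_k)$$

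has zero divergence. It is bounded in $L^2_{loc}$. Let $S$ be a periodic primitive of $s$. Testing with the Lipschitz function $k^{-1}S(k\,n\cdot y)\psi(y)$ gives

$$\int\psi s_k\;n\cdot J_k\,dy=-\frac1k\int S(k\,n\cdot y)\,\nabla\psi\cdot J_k\,dy\to0.$$

Since $An-A[n]n$ is orthogonal to $n$, this relation, (6.1), and (6.2) imply

$$s_k\big(A[n]\,\partial_n\rho_k-\rho_k\,n\cdot v_k\big)\rightharpoonup0.\tag{6.3}$$

The densities $\rho_k$ are also stationary for $L'_{v'_k}$, and the flux calculation did not use ellipticity. Thus

$$s_k\big(A'[n]\,\partial_n\rho_k-\rho_k\,n\cdot v'_k\big)\rightharpoonup0.\tag{6.4}$$

Multiply (6.4) by $A[n]$ and subtract (6.3) multiplied by $A'[n]$. As $1/\rho_k$ converges locally uniformly, division by $\rho_k$ gives (3.1). □

*Proof of Theorem 3.2.* Define the support function and the width of $F(y)$ by

$$H(y,\xi)=\max_{u\in U}\xi\cdot a(u,y),\qquad w(y,n)=H(y,n)+H(y,-n),$$

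and define $H'$ and $w'$ in the same way.

*Part I: Comparison of widths.* We show that, for every unit vector $n$,

$$A[n]\,w'(\cdot,n)\le A'[n]\,w(\cdot,n)\quad\text{in }R^m.\tag{6.5}$$

Fix $u_+,u_-\in U'$ and a smooth $1$-periodic function $\chi$ with values in $[0,1]$. The drift

$$v'_k(y)=\chi(k\,n\cdot y)\,a'(u_+,y)+(1-\chi(k\,n\cdot y))\,a'(u_-,y)$$

is locally Lipschitz, so it has a stationary measure. This measure belongs to $N'=N$. Hence $v'_k$ is matched with some drift $v_k$.

Let $s=1$ on $[0,\frac12)$ and $s=-1$ on $[\frac12,1)$. Then

$$s_k\,n\cdot v_k\le H(\cdot,s_kn)\rightharpoonup\tfrac12w(\cdot,n),$$

$$s_k\,n\cdot v'_k\rightharpoonup\Big(\int_0^1s\chi\Big)\,n\cdot\big(a'(u_+,\cdot)-a'(u_-,\cdot)\big).$$

By Lemma 3.1,

$$A[n]\Big(\int_0^1s\chi\Big)\,n\cdot\big(a'(u_+,\cdot)-a'(u_-,\cdot)\big)\le\tfrac12A'[n]\,w(\cdot,n)$$

almost everywhere, and therefore everywhere by continuity. Let $\int_0^1s\chi$ tend to $\frac12$, and maximize over $u_\pm$ at each point. This proves (6.5).

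*Part II: Matching of extremal drifts.* Fix $\theta\in(0,1)$. Now let $\chi$ be the $1$-periodic extension of the indicator of $[0,\theta)\subset[0,1)$, and let $s=\chi-\theta$. Put $E_0=R^m\setminus E$ and $E_1=E$, and define

$$v_k=\chi(k\,n_i\cdot y)\,e_{n_i}+(1-\chi(k\,n_i\cdot y))\,e_{-n_i}\quad\text{on }E_i,\qquad i=0,1.$$

Since $N=N'$, there are drifts $v_k'$ matched with $v_k$.

Fix $i$, write $n=n_i$, and put

$$d_k=H'(\cdot,s_kn)-s_k\,n\cdot v'_k\ge0.$$

On $E_i$ we have $s_k\,n\cdot v_k=H(\cdot,s_kn)$. Also,

$$H(\cdot,s_kn)\rightharpoonup\theta(1-\theta)\,w(\cdot,n),\qquad H'(\cdot,s_kn)\rightharpoonup\theta(1-\theta)\,w'(\cdot,n).$$

Lemma 3.1 and (6.5) therefore give

$$A[n]\,d_k\rightharpoonup\theta(1-\theta)\big(A[n]\,w'(\cdot,n)-A'[n]\,w(\cdot,n)\big)\le0\quad\text{on }E_i.$$

Since $d_k\ge0$ and $A[n]$ is continuous and positive, $d_k\to0$ in $L^1$ on bounded subsets of $E_i$. Pass to a subsequence along which the convergence holds almost everywhere on $E_i$, for both values of $i$.

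The function $s_k$ takes only the values $1-\theta$ and $-\theta$. At a point where $d_k\to0$ and the maximizers for $\pm n$ in the compact set $F'(y)$ are unique, it follows that

$$v'_k-\chi(k\,n\cdot y)\,e'_n-(1-\chi(k\,n\cdot y))\,e'_{-n}\to0.$$

Consequently, on $E_i$,

$$v_k\rightharpoonup\theta e_{n_i}+(1-\theta)e_{-n_i},\qquad v'_k\rightharpoonup\theta e'_{n_i}+(1-\theta)e'_{-n_i}.$$

The limit drifts are matched. Letting $\theta\to1$ completes the proof. □

## 7. Proofs for section 4

Throughout this section, $L=L_v$ and $\rho=\rho_v$.

*Proof of Lemma 4.1.* (i) Choose $R$ such that $LV\le0$ outside $B_R$. For $\varepsilon>0$, the function $g+\varepsilon V$ is a supersolution there and tends to infinity. By the maximum principle, $g+\varepsilon V\ge\min_{\partial B_R}g$ outside $B_R$. Letting $\varepsilon\to0$, we see that $g$ attains its global minimum. It is constant by the strong maximum principle [11, Theorem 9.6].

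(ii) Uniqueness follows from (i). For $j>2R$, use [11, Theorem 9.15] to solve

$$Lg_j=\varphi-t_j1_{B_R}\ \text{ in }B_j,\qquad g_j=0\ \text{ on }\partial B_j,$$

where $t_j\in R$ is chosen so that $g_j(0)=0$. Such a choice is possible because the Dirichlet solution with right-hand side $1_{B_R}$ is negative at $0$.

We claim that $\|g_j\|_\infty+|t_j|\le C_R\|\varphi\|_\infty$ for all large $j$, uniformly in $\varphi$. Otherwise, along a sequence $j\to\infty$, there are data with $\|\varphi_j\|_\infty\to0$ and $\|g_j\|_\infty+|t_j|=1$. By the maximum principle, $|g_j|$ attains its maximum in $\bar B_R$. Interior estimates [11, Theorem 9.11] give a subsequential limit $(g,t)$, with $g$ bounded, such that

$$Lg=-t1_{B_R},\qquad g(0)=0,\qquad\max_{\bar B_R}|g|+|t|=1.$$

Now (P3) gives $t=0$, and (i) gives $g=0$. This contradiction proves the claim.

For fixed $\varphi$, the same passage to the limit gives a solution of $Lg=\varphi-t1_{B_R}$ that satisfies the required bound. By (P3), $t=0$. □

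We turn to Theorem 4.2 and assume its hypotheses from now on. Write $L'=L'_{v'}$. After a translation, we may suppose that $0\in\Omega$ and $X(0)\ne0$; the additive normalization of $Tf$ does not affect (4.2). The letter $C$ denotes large positive constants that may change from line to line.

We use the following interior estimate, which follows by scaling from [11, Theorems 9.11 and 9.20]. If $x$ lies in a fixed bounded set, $s\le1$, and $Lg=0$ in $B(x,s)$, then

$$\sup_{B(x,s/2)}\big(|g|+s|\nabla g|\big)\le C\,M_g(x,s),\qquad M_g(x,s)\overset{\rm def}{=}s^{-m/2}\|g\|_{L^2(B(x,s))}.\tag{7.1}$$

The first lemma expresses the fact that solutions constant along $X$ depend on only $m-1$ variables. It adapts the trace argument used by Li [13] to bound the dimensions of spaces of harmonic functions (see also [7]). What matters below is that its exponent is larger than $1/(m-1)$.

LEMMA 7.1. *Let $B_{r_1}\subset\Omega$. There are $r_0\in(0,r_1)$ and $C$ with the following property. Let $\mathcal G$ be a $k$-dimensional space, $k\ge1$, of bounded functions on $R^m$ that satisfy $Lg=0$ and $X\cdot\nabla g=0$ in $B_{r_1}$. Then some nonzero $g\in\mathcal G$ satisfies*

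$$\|g\|_{L^2(B_{r_0})}\le C\exp\big(-C^{-1}k^{1/(m-3/2)}\big)\,\|g\|_\infty.\tag{7.2}$$

*Proof.* Let $\Phi(t,z)$ be the flow of $X$ started at a point $z$ of the hyperplane $X(0)^\perp$. On the cylinder $\{|t|<3r,\ |z|<3r\}$, the map $\Phi(t,z)-z-tX(0)$ has Lipschitz constant $O(r)$. We can therefore fix a small $r$ such that $\Phi$ is a bi-Lipschitz map of this cylinder onto a neighborhood of $0$ in $B_{r_1}$. For $g\in\mathcal G$ we have $g(\Phi(t,z))=g(z)$.

If $|z|+s\le2r$, the image of $\{|t|<s,\ |\tilde z-z|<s\}$ contains $B(z,s/C)$. Hence (7.1) gives

$$g(z)^2\le Cs^{1-m}\int_{|\tilde z-z|<s}g(\tilde z)^2\,d\tilde z,\tag{7.3}$$

where the integral is taken in the hyperplane. Define quadratic forms on $\mathcal G$ by

$$Q_\sigma(g)=\int_{|z|<\sigma r}g(z)^2\,dz,\qquad1\le\sigma\le2.$$

Choose $r_0<r_1$ such that $B_{r_0}\subset\Phi(\{|t|<r,\ |z|<r\})$. Then

$$\|g\|^2_{L^2(B_{r_0})}\le CQ_1(g),\qquad Q_2(g)\le C\|g\|_\infty^2.\tag{7.4}$$

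We may assume that $Q_1$ is positive definite, since otherwise (7.2) is immediate.

Let $j\ge1$ be an integer, let $1\le\sigma\le2-1/j$, and let $g_1,\dots,g_k$ be a basis of $\mathcal G$ that is orthonormal for $Q_{\sigma+1/j}$. For $|z|<\sigma r$, apply (7.3) to $g=\sum_ig_i(z)g_i$ with $s=(\sigma+1/j)r-|z|$. Since $s\ge r/j$, $s\ge\sigma r-|z|$, and $m\ge2$, we obtain

$$\sum_ig_i(z)^2\le Cs^{1-m}\le Cj^{m-3/2}(\sigma r-|z|)^{-1/2}.$$

Integration shows that the trace of $Q_\sigma$ relative to $Q_{\sigma+1/j}$ is at most $C_0j^{m-3/2}$, with $C_0$ independent of $\mathcal G$, $\sigma$, and $j$.

Suppose that $k\ge4C_0j^{m-3/2}$. The inequality between the arithmetic and geometric means gives

$$\det Q_\sigma/\det Q_{\sigma+1/j}\le4^{-k}.$$

Multiplying over $\sigma=1,1+1/j,\dots,2-1/j$, we get $\det Q_1/\det Q_2\le4^{-kj}$. Thus some nonzero $g\in\mathcal G$ satisfies

$$Q_1(g)\le4^{-j}Q_2(g).$$

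This inequality also holds trivially for $j=0$. Take $j=\lfloor(k/(4C_0))^{1/(m-3/2)}\rfloor$ and use (7.4). □

We next need a three-ball inequality in which the middle ball is close to the outer one. We derive it from the classical Carleman estimate (see [12, Chapter 8] and, for Lipschitz coefficients, [6, Chapter 2]), which reads as follows. Let $Y$ be a bounded smooth domain, and let $\psi$ be smooth, nonnegative, and without critical points on $\bar Y$. Then there are $\gamma,\tau_0,C>0$ such that, with $\omega=e^{\gamma\psi}$,

$$\|e^{\tau\omega}f\|_{L^2(Y)}\le C\|e^{\tau\omega}Lf\|_{L^2(Y)}\tag{7.5}$$

for all $\tau\ge\tau_0$ and all $f\in W^{2,2}$ with compact support in $Y$. The constants depend only on $Y$, $\psi$, and the *coefficient bounds*: the ellipticity constant, the $W^{1,\infty}$ norm of $A$, and the $L^\infty$ norm of $v$.

LEMMA 7.2. *Let $0<r_0<R_1$. There are $C,\beta>0$, depending only on $m$, $r_0$, $R_1$, and the coefficient bounds in $B_{R_1}$, with the following property. If $r_0\le r<r+\delta\le R_1$, $\delta\le1$, and $g$ satisfies $Lg=0$ and $|g|\le1$ in $B_{r+\delta}$, then*

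$$\|g\|_{L^2(B_r)}\le C\delta^{-2}\,\|g\|_{L^2(B_{r_0})}^{\beta\delta}.\tag{7.6}$$

*Proof.* Put $\eta=\|g\|_{L^2(B_{r_0})}$. We use (7.5) with $Y=\{r_0/4<|y|<R_1\}$ and $\psi=R_1-|y|$. The weight $\omega$ is radial, and its radial derivative is at most $-\gamma$.

Take $f=\zeta g$, where $\zeta$ is a standard cutoff equal to $1$ for $r_0/2\le|y|\le r+\delta/3$ and to $0$ for $|y|\le r_0/3$ and $|y|\ge r+2\delta/3$. Then

$$Lf=2A\nabla\zeta\cdot\nabla g+gL\zeta$$

is supported in two shells. By (7.1), it is bounded by $C\eta$ on the inner shell and by $C\delta^{-2}$ on the outer one. Divide (7.5) by the value of $e^{\tau\omega}$ at $|y|=r$, and add the contribution of $B_{r_0/2}$. This gives

$$\|g\|_{L^2(B_r)}\le Ce^{C_1\tau}\eta+C\delta^{-2}e^{-\gamma\delta\tau/3}\qquad\forall\tau\ge\tau_0.$$

Since $|g|\le1$, the inequality holds for all $\tau\ge0$ after $C$ is enlarged.

If $0<\eta<1$, the choice $\tau=\log(1/\eta)/(2C_1)$ gives (7.6) with $\beta=\min\{1/2,\gamma/(6C_1)\}$. If $\eta=0$, let $\tau\to\infty$. The case $\eta\ge1$ is trivial. □

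Rescaling a small ball to unit size does not worsen the coefficient bounds. The case $r_0=1$, $r=2$, $\delta=1$, $R_1=3$ of the lemma therefore gives $C,\beta_0>0$ such that

$$M_g(x,2s)\le C\,M_g(x,s)^{\beta_0}\tag{7.7}$$

whenever $x$ lies in a fixed bounded set, $s\le1$, and $Lg=0$ and $|g|\le1$ in $B(x,3s)$.

Now introduce the time reversal of $L$ with respect to $\rho$:

$$\hat L=\operatorname{tr}(A\nabla^2)+\hat v\cdot\nabla,\qquad\hat v=\frac2\rho\operatorname{div}(\rho A)-v\in L^p_{loc}.\tag{7.8}$$

Define $\hat L'$ and $\hat v'$ from $A'$ and $v'$ by the same formulas, with the same $\rho$. Let $O$ be a ball, let $q,f\in W^{2,p}(O)$, and let $f$ have compact support in $O$. By stationarity and approximation, $\int\rho L(qf)\,dy=\int\rho L'(qf)\,dy=0$. Expanding and integrating the cross terms by parts, we obtain

$$\int q\rho\,Lf\,dy=\int f\rho\,\hat Lq\,dy,\qquad\int q\rho\,L'f\,dy=\int f\rho\,\hat L'q\,dy.\tag{7.9}$$

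LEMMA 7.3. *Let $O$ be any ball in $R^m$. If $q\in W^{2,p}(O)$ and $\hat Lq=0$ in $O$, then $\hat L'q=0$ in $O$.*

*Proof.* Suppose that $\varphi=\rho\hat L'q\in L^p(O)$ is not zero. We construct spaces of functions $Tf$ that violate Lemma 7.1.

*Part I: Construction of the spaces.* Choose $\kappa>0$ and a compact set $K\subset O\setminus\{0\}$ of positive measure on which $|\varphi|\ge2\kappa$. Fix $r_1$ and $R_1$ such that

$$B_{r_1}\subset\Omega,\qquad K\subset\{2r_1\le|y|\le R_1-1\},$$

and let $r_0$ be given by Lemma 7.1. Below, $\delta>0$ is sufficiently small, and no constant depends on $\delta$.

Fix $\xi\in C_c^\infty(B_1)$ with $\int\xi=1$, and put $f_x(y)=\delta^{-m}\xi((y-x)/\delta)$. The function $x\mapsto\int\varphi f_x\,dy$ converges to $\varphi$ in $L^p(K)$. Hence the set

$$K_\delta=\Big\{x\in K:\Big|\int\varphi f_x\,dy\Big|\ge\kappa\Big\}$$

has at least half the measure of $K$.

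The set $K$ is covered by at most $C/\delta$ shells $\{R\le|y|<R+\delta\}$ with $2r_1\le R\le R_1-1$. Fix one whose intersection with $K_\delta$ has measure at least $\delta/C$. Let $x_1,\dots,x_k$ be a maximal $10\delta$-separated subset of this intersection. The balls $B(x_i,10\delta)$ cover the intersection, so

$$k\ge\delta^{1-m}/C.\tag{7.10}$$

Let $\mathcal G$ be the span of $Tf_{x_1},\dots,Tf_{x_k}$. By (4.1) and (4.2), its elements satisfy $Lg=0$ in $B_{R-\delta}\supset B_{r_1}$ and $X\cdot\nabla g=0$ in $B_{r_1}$.

*Part II: A lower bound near one source.* Let $g=\sum_i\alpha_iTf_{x_i}$, where $\max_i|\alpha_i|=|\alpha_j|=1$. The supports of the $f_{x_i}$ are disjoint and lie in $B_{R_1}$. By Lemma 4.1(ii),

$$\|g\|_\infty\le C\delta^{-m-2}.\tag{7.11}$$

Note that $Lg=0$ in $\{\delta<|y-x_j|<9\delta\}$. Put

$$\Sigma=\{3\delta\le|y-x_j|\le6\delta\}.$$

Let $\zeta$ be a standard cutoff equal to $1$ on $B(x_j,4\delta)$ and supported in $B(x_j,5\delta)\subset O$. Then $\zeta Lg=\alpha_jL'f_{x_j}$. Also, $\int q\rho\,L(\zeta g)\,dy=0$ by the first identity in (7.9). The second identity and (7.1) now give

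$$\kappa\le\Big|\int q\rho\,L'f_{x_j}\,dy\Big|=\Big|\int q\rho\,\big(2A\nabla\zeta\cdot\nabla g+gL\zeta\big)\,dy\Big|\le C\delta^{m-2}\max_\Sigma|g|.$$

As $m\ge2$, it follows that $\max_\Sigma|g|\ge1/C$. In particular, $g\ne0$, so $\dim\mathcal G=k$.

Put $\bar g=g/\|g\|_\infty$ and $s=\delta/2$. By (7.11) and (7.1), there is $y_1\in\Sigma$ such that

$$M_{\bar g}(y_1,s)\ge\delta^{m+2}/C.\tag{7.12}$$

*Part III: A lower bound near the origin.* Since $m\ge2$, the shell $\Sigma$ is connected. There is thus a chain $y_1,\dots,y_I$ in $\Sigma$, with $I$ bounded in terms of $m$ only, such that

$$|y_i-y_{i+1}|\le s,\qquad y_I=x_j-5\delta\,x_j/|x_j|.$$

We have $L\bar g=0$ in each $B(y_i,3s)$, and $B(y_i,s)\subset B(y_{i+1},2s)$. By (7.7),

$$M_{\bar g}(y_i,s)\le C\,M_{\bar g}(y_{i+1},s)^{\beta_0}.$$

The last ball $B(y_I,s)$ lies in $B_{R-2\delta}$. Starting from (7.12) and applying the last inequality $I-1$ times, we obtain

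$$\|\bar g\|_{L^2(B_{R-2\delta})}\ge\delta^{C}.$$

Apply Lemma 7.2 to $\bar g$ with $r=R-2\delta$. By homogeneity, the result is

$$\|g\|_{L^2(B_{r_0})}\ge\exp\big(-C\delta^{-1}\log(1/\delta)\big)\,\|g\|_\infty\qquad\forall g\in\mathcal G.\tag{7.13}$$

On the other hand, by Lemma 7.1 and (7.10), some nonzero $g\in\mathcal G$ satisfies

$$\|g\|_{L^2(B_{r_0})}\le C\exp\big(-C^{-1}\delta^{-(m-1)/(m-3/2)}\big)\,\|g\|_\infty.$$

Since $(m-1)/(m-3/2)>1$, this contradicts (7.13) for small $\delta$. □

It remains to recover an operator from its local solutions. The use of solutions close to linear and quadratic polynomials is in the spirit of [2].

*Proof of Theorem 4.2.* Fix $x\in R^m$. On $B_1$ consider the rescaled operators

$$\hat L_r=\operatorname{tr}\big(A(x+r\,\cdot)\nabla^2\big)+r\,\hat v(x+r\,\cdot)\cdot\nabla,$$

and define $\hat L'_r$ in the same way. Since $p>m$, we have $W^{2,p}(B_1)\subset C^1(\bar B_1)$ and

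$$\|r\,\hat v(x+r\,\cdot)\|_{L^p(B_1)}=r^{1-m/p}\|\hat v\|_{L^p(B(x,r))}\to0\qquad(r\to0).$$

Therefore $\hat L_r\to\operatorname{tr}(A(x)\nabla^2)$ in the norm of operators from $W^{2,p}(B_1)$ to $L^p(B_1)$. Likewise, $\hat L'_r\to\operatorname{tr}(A'(x)\nabla^2)$.

The first limit is an isomorphism from $W^{2,p}\cap W_0^{1,p}$ onto $L^p$ [11, Theorem 9.15]. So is $\hat L_r$ for small $r$, with a uniformly bounded inverse. Consequently, for each polynomial $P$ with $\operatorname{tr}(A(x)\nabla^2P)=0$, there are functions $q_r$ such that

$$\hat L_rq_r=0,\qquad q_r\to P\ \text{ in }W^{2,p}(B_1).$$

By Lemma 7.3, $\hat L'_rq_r=0$. In the limit, $\operatorname{tr}(A'(x)\nabla^2P)=0$.

Taking $P$ quadratic, we see that every symmetric matrix orthogonal to $A(x)$ is orthogonal to $A'(x)$. As $x$ is arbitrary,

$$A'=\lambda A,\qquad\lambda=\operatorname{tr}A'/\operatorname{tr}A\ge0,$$

and $\lambda$ is locally Lipschitz. Hence $\hat L'-\lambda\hat L=(\hat v'-\lambda\hat v)\cdot\nabla$.

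Next take for $P$ the $m$ coordinate functions. For small $r$, the gradients of the corresponding $q_r$ are linearly independent throughout $B_1$. These functions are annihilated by both $\hat L_r$ and $\hat L'_r$, so $\hat v'=\lambda\hat v$ almost everywhere near $x$. By (7.8), it follows that

$$v'=\lambda v+2A\nabla\lambda\quad\text{a.e. in }R^m.\tag{7.14}$$

Finally, we show that $\lambda$ is constant. The fluxes

$$J=\operatorname{div}(\rho A)-\rho v,\qquad J'=\operatorname{div}(\rho A')-\rho v'$$

have zero divergence, and (7.14) gives $J'=\lambda J-\rho A\nabla\lambda$. Thus

$$\operatorname{div}(\rho A\nabla\lambda)=J\cdot\nabla\lambda$$

in the weak sense. Testing with $\psi/\rho$, where $\psi\in C_c^\infty$, we obtain

$$\operatorname{div}(A\nabla\lambda)=(\operatorname{div}A-v)\cdot\nabla\lambda.$$

The right-hand side is locally bounded, and $A$ is locally Lipschitz. By [11, Theorem 8.8 and Lemma 9.16], $\lambda\in W^{2,p}_{loc}$ and $L\lambda=0$. Since $\lambda\ge0$, Lemma 4.1(i) shows that $\lambda$ equals a constant $c$.

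Now $A'=cA$, and (7.14) gives $v'=cv$. The bounded function $Tf-cf$ solves $Lg=0$, so it is constant, again by Lemma 4.1(i). □
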